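# The VC Dimension of Robust Classification with Bayesian Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

The *conservative updating rule* prefers one class to another when it is more probable under every completion of an incomplete observation. We ask how much this robustness increases the VC dimension of a Bayesian network classifier. Consider networks with $n$ attributes, bounded in-degree and bounded numbers of states. On complete observations the dimension is $O(n)$, and general results on robust learning give $O(n^2)$ on incomplete ones. We prove the bound $O(n\log n)$ for every topology. We then obtain a dichotomy for families closed under deletion of attributes, assuming that the children of the class have at least three states. The worst-case dimension is $O(n)$ if the associated *s-networks* have bounded vertex integrity, and $\Theta(n\log n)$ otherwise. Finally, under the *conservative inference rule*, which allows some attributes to be missing at random, a single ternary attribute of this kind raises the dimension to $\Theta(n^2)$ on a tree.

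*Key words:* Bayesian networks, missing data, conservative updating rule, credal classification, s-networks, VC dimension.

## 1 Introduction

A classifier based on a Bayesian network must often answer when some attributes have not been observed. If little is known about why they are missing, the *conservative updating rule* (CUR) of de Cooman and Zaffalon [1] considers all their possible values. It discards a class only when another class is more probable in every case (see Section 2.1).

Antonucci and Zaffalon [2] studied the computational cost of this rule. They expressed a comparison of two classes as a minimization over an *s-network*, and showed that the comparison is coNP-complete in general but takes linear time on s-polytrees. They also pointed to statistical applications, and to the *conservative inference rule* (CIR) [3], as directions for further work. This suggests two questions. How much more data does it take to fit a robust classifier than an ordinary one? And does the s-network govern this cost as it governs the computation?

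In the distribution-free setting the relevant quantity is the VC dimension. On complete observations a Bayesian network is a linear classifier, so its dimension is at most the number $W$ of entries in its potentials; see Nakamura et al. [4]. Labels defined through all the completions of an example were studied for Boolean concepts by Goldman et al. [5]. The closest bound known to us is due to Attias et al. [6, Lemma 1.1]: robustness to $K$ alternatives per input multiplies the dimension by $O(\log K)$. With $k$ missing attributes of bounded cardinality, this gives $O(Wk)$. Daniely and Shalev-Shwartz [7] showed that the analogous factor is unavoidable for empirical risk minimization with multiclass linear predictors and arbitrary real features.

In Section 3 we improve this to $O(W\log(\kappa+2))$, where $\kappa$ bounds the number of potentials that involve a missing attribute. The result holds for every network, including those used in the hardness proof of [2].

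Section 4 determines when the logarithm is needed, for bounded in-degree and cardinalities and at least three states per child of the class. A chain already needs it. For families closed under deletion of attributes, it disappears exactly when removing boundedly many nodes breaks each s-network into pieces of bounded size. The statistical boundary is therefore quite different from the computational one.

Section 5 turns to CIR. With $n$ attributes and bounded in-degree and cardinalities, CUR and traditional updating both have dimension $O(n\log n)$, but their combination reaches $\Theta(n^2)$. Section 6 converts the results on CUR into learning rates, and Section 7 concludes. Most proofs are in Appendix A.

## 2 Setup

### 2.1 Robust Classification

A *structure* $S$ is a directed acyclic graph over a class variable $C$ and attributes $A_1,\dots,A_n$, together with their finite state sets. Every variable has at least two states, and those of an attribute are numbered from $0$. The children of $C$ are $A_1,\dots,A_m$ and are called *special*. A *parametrization* $p$ assigns strictly positive conditional probability tables to the nodes.

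We call $S$ *$(d,D)$-bounded* if each node has at most $d$ attribute parents and each attribute has at most $D$ states. We say *bounded* when $d$ and $D$ are fixed, and implicit constants may then depend on them.

An *observation* $e$ gives each attribute either a state or the symbol $*$. We write $a\in e$ if the complete attribute vector $a$ agrees with the observed states. Class $c'$ *dominates* $c''$ given $e$ if $p(c'|a)>p(c''|a)$ for all $a\in e$. CUR returns the undominated classes. We fix two distinct classes $c',c''$ throughout.

### 2.2 Potentials and S-networks

Let $\pi_i$ be the states of the attribute parents of $A_i$, and $\pi_0$ those of the parents of $C$. We use the potentials of [2] in logarithmic form:

$$\psi_0(\pi_0):=\ln\frac{p(c'|\pi_0)}{p(c''|\pi_0)},\qquad \psi_i(a_i,\pi_i):=\ln\frac{p(a_i|\pi_i,c')}{p(a_i|\pi_i,c'')}\quad(1\le i\le m).$$

Their sum $L(a)$ is the log-odds of the two classes. Hence $c'$ dominates $c''$ if and only if

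$$F(e):=\min_{a\in e}L(a)>0. \tag{1}$$

Collect the entries of the potentials in a vector $\theta\in\mathbb R^W$. Then $L(a)=\langle\theta,u(a)\rangle$, where $u(a)\in\{0,1\}^W$ selects one entry of each potential. For bounded structures, $W\le(m+1)D^{d+1}$.

The *attribute graph* $G(S)$ is the undirected graph on the attributes whose edges are the arcs from an attribute to a special node. Up to isolated nodes and orientations, it is the s-network obtained when nothing is observed, with the class node removed.

### 2.3 VC Dimension

A set of observations is *shattered* if, for each of its subsets, some parametrization makes (1) hold on exactly that subset. The largest size of a shattered set is $\mathrm{VC}(S)$.

We write $\log$ for $\log_2$ and $[\,\cdot\,]$ for an indicator. We use three standard facts [8, Chapters 3 and 8].

**(F1)** A family of VC dimension at most $V$, with $V\ge1$, induces at most $(3N/V)^V$ labellings on $N\ge V$ points.

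**(F2)** Any $N\ge W$ linear forms on $\mathbb R^W$ have at most $(3N/W)^W$ patterns of strict positivity.

**(F3)** Suppose that, for each input, the label is a conjunction of at most $s$ strict polynomial inequalities of degree at most $b$ in $w$ real parameters. Then the VC dimension is at most $2w\log(12sb)$.

By (F2), or directly by linearity, the dimension on complete observations is $O(W)$; in fact it is at most $W$, the dimension of homogeneous halfspaces. It is at least $m$ by Lemma 11.

## 3 A General Bound for CUR-based Classification

An observation may have exponentially many completions, and different parameters select different minimizers. We avoid recording these minimizers individually. It suffices to record how often each table entry is used over the whole sample.

This is a property of Minkowski sums. Pachter and Sturmfels [9] and Elizalde and Woods [10] used such sums to count the inference functions of models with a fixed number of parameters.

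**Theorem 1** *Let $S$ be any structure. Consider a shattered set of observations, in each of which at most $\kappa$ potentials have a missing argument. Its size is at most*

$$W\bigl(2\log(2\kappa+1)+13\bigr).$$

*In particular, $\mathrm{VC}(S)=O(W\log(m+2))$, which is $O(n\log n)$ for bounded structures.*

**Proof of Theorem 1** Let $e_1,\dots,e_N$ be shattered, and assume $x:=N/W\ge1$. Fix reference completions $a_j^0\in e_j$. For every $\theta\in\mathbb R^W$ choose minimizers $a_j(\theta)\in e_j$ of $\langle\theta,u(\cdot)\rangle$, and put

$$s(\theta):=\sum_{j=1}^N\bigl(u(a_j(\theta))-u(a_j^0)\bigr).$$

This integer vector has $\ell_1$-norm at most $2\kappa N$. The number of its possible values is therefore at most

$$2^W\binom{2\kappa N+W}{W}\le\bigl(6(2\kappa x+1)\bigr)^W.$$

If $s(\theta)=s(\theta')$, then

$$\sum_j\bigl\langle\theta,\;u(a_j(\theta'))-u(a_j(\theta))\bigr\rangle=0.$$

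Each term is nonnegative by the choice of $a_j(\theta)$, so each is zero. Thus $a_j(\theta')$ is also a minimizer for $\theta$, for every $j$.

It follows that $F(e_1),\dots,F(e_N)$ are fixed linear forms on each level set of $s$. By (F2), a level set yields at most $(3x)^W$ labellings. Shattering thus requires $2^x\le18(2\kappa+1)x^2$. Since $x^2\le5\cdot2^{x/2}$, we get $x\le2\log\bigl(90(2\kappa+1)\bigr)$, which gives the bound. The last claim follows from $\kappa\le m+1$. □

With $\kappa=m+1$, the proof applies to arbitrary nonempty sets of completions. It therefore also covers the set-valued observations discussed in [2, Section 6].

## 4 The Dimension of S-networks

### 4.1 Storing a Permutation

To attain Theorem 1, a typical parameter must hold logarithmically many bits that observations can read. We store permutations in the parameters, in the spirit of Maass's superlinear lower bound for neural networks [11]. Here the reading has to be done by a sum of minima.

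**Lemma 2** *Let $\ell\ge1$, $P=2^\ell$ and $Q=\{0,1\}^\ell$. There are reals $w(1),\dots,w(P+1)$ such that $h(x,y):=\min(x,y)-w(y)$ satisfies*

$$\sum_{q\in Q}\Bigl(h\bigl(\sigma(q),\,g+q_l\bigr)+h\bigl(\sigma(q)+1,\,g+1-q_l\bigr)\Bigr)=\frac12-\bigl(\sigma^{-1}(g)\bigr)_l \tag{2}$$

*for every bijection $\sigma:Q\to\{1,\dots,P\}$ and all $1\le g\le P$, $1\le l\le\ell$. If $\ell\ge4$, there is a set $I$ of $P\ell/8$ pairs $(g,l)$ on which (2) takes all sign patterns as $\sigma$ varies.*

As an example, take $\ell=1$ and $w=(0,\frac{11}4,1)$. For $g=1$ the second arguments in (2) are $(1,2,2,1)$. The two bijections give first arguments $(1,2,2,3)$ and $(2,3,1,2)$. The minima add up to $6$ and $5$, so (2) equals $\frac12$ and $-\frac12$ respectively.

### 4.2 S-networks of Superlinear Dimension

A large connected piece of an s-network can evaluate one term $h(x,y)$. Two observed nodes supply $x$ and $y$, and the missing nodes between them select the smaller. Many disjoint pieces can then evaluate (2).

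**Theorem 3** *Suppose that every special node has at least three states. Let $B_1,B_2,\dots$ be disjoint connected sets of nodes of $G(S)$. Let $m_b$ be the number of special nodes in $B_b$, and let $\mu=\sum_b m_b$. If an integer $\lambda\ge128$ satisfies $\lambda\le m_b\le\mu/\lambda$ for all $b$, then*

$$\mathrm{VC}(S)\ge\frac{\mu\log\lambda}{512}.$$

*The shattered observations can be chosen so that each has missing attributes only within $\lambda/4$ or fewer of the sets $B_b$.*

This determines the order of the dimension for connected s-networks without very large degrees.

**Corollary 4** *Let $S$ be bounded, with $m\ge2$ special nodes that have at least three states each and lie in one component of $G(S)$. Let $\Delta$ be the maximum degree of $G(S)$.*

*(i) $\mathrm{VC}(S)=\Omega(m\log(2+m/\Delta))$. Hence $\mathrm{VC}(S)=\Theta(m\log m)$ if $\Delta\le m^{1-\varepsilon}$ for a fixed $\varepsilon>0$.*

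*(ii) For fixed $\Delta$ and $2\le k\le m$, the dimension on observations with at most $k$ missing attributes is $\Theta(m\log k)$.*

Under these assumptions a chain and a bounded-degree expander have dimensions of the same order.

### 4.3 A Dichotomy

**Definition 5** *The* vertex integrity *[12] of a graph $G$ is the minimum, over node sets $X$, of $|X|$ plus the size of the largest component of $G-X$.*

**Theorem 6** *Let $\mathscr F$ be a family of $(d,D)$-bounded structures, closed under deletion of attributes, whose special nodes have at least three states. Let $V(n)$ be the largest dimension of a member with at most $n$ attributes. If the attribute graphs of $\mathscr F$ have bounded vertex integrity, then $V(n)=O(n)$. Otherwise $V(n)=\Theta(n\log n)$.*

The first case includes naive Bayes, also with a fixed number of attributes added as common parents of the others. The second includes the family of all s-polyforests with the given bounds, when $d\ge1$.

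With binary attributes the logarithm can still be necessary, but the boundary moves.

**Theorem 7** *Let all attributes be binary.*

*(i) For arbitrarily large $n$ there is a $(1,2)$-bounded structure of dimension $\Theta(n\log n)$ whose attribute graph is a forest.*

*(ii) The structure with arcs $A_1\to\dots\to A_n$ and $C\to A_i$ for all $i$ has dimension $\Theta(n)$.*

Paths have unbounded vertex integrity, so part (ii) shows that the assumption of three states cannot be dropped from Corollary 4 or Theorem 6.

## 5 The Conservative Inference Rule

Under CIR [3], each unobserved attribute is either *missing at random* (MAR) or missing for unknown reasons. The former are summed out. Dominance means that $p(c',e,r)>p(c'',e,r)$ for every joint state $r$ of the latter. CUR and traditional updating are the two extreme cases.

**Theorem 8** *Consider CIR with two classes, on observations with at most $k$ attributes missing for unknown reasons.*

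*(i) Every bounded structure has dimension $O(n(k+\log n))$. In particular, traditional updating has dimension $O(n\log n)$.*

*(ii) For $1\le k\le n-2$, a tree with one ternary attribute and $n-1$ binary attributes has dimension at least $k(n-k-1)$. Only the ternary attribute needs to be MAR.*

*Thus, for fixed $d\ge1$ and $D\ge3$, the worst-case dimension is $\Theta(nk)$ when $\log n\le k\le n/2$.*

For CIR, then, the dependence on $k$ that Theorem 1 avoids is really present. A MAR attribute lets the network form $\exp(s)+\exp(-s)$, and so test whether an integer $s$ vanishes. This device appears in hardness proofs for credal networks [13]. We use it to read the binary digits of a parameter, as in bit-extraction arguments for neural networks [8, Chapter 8].

## 6 Some comments about learning robust classifiers

Credal classifiers are commonly scored by *discounted accuracy* [14]. With two classes, the score is $1$ for the correct class alone, $\frac12$ for both classes, and $0$ otherwise.

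Suppose that a learner receives $N$ independent pairs $(e,c)$ from an unknown distribution and returns any credal classifier. Its *regret* is the expected amount by which its score falls short of that of the best CUR classifier with structure $S$. Standard arguments show that $\mathrm{VC}(S)$ determines this regret.

**Theorem 9** *With two classes and $N\ge\mathrm{VC}(S)$, the minimax regret over all distributions is $\Theta\bigl(\sqrt{\mathrm{VC}(S)/N}\bigr)$, with absolute constants. Maximizing the empirical score attains this rate.*

In the setting of Corollary 4(ii), a small regret $\epsilon$ therefore takes $\Theta(m\log k/\epsilon^2)$ cases. The lower bound does not assume that the data come from a network with structure $S$, and we do not claim that the empirical maximization is efficient.

The extra dimension comes from indeterminate answers. Suppose that every labelling of some observations by $c'$ and $c''$ is attained by determinate answers. Choosing one completion of each gives a set shattered by halfspaces, so there are at most $W$ of them.

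It also matters that CUR compares classes pairwise. Let $\overline p(c|e)=\max_{a\in e}p(c|a)$. For naive Bayes with three classes and binary attributes, the tests $\overline p(c|e)\ge\frac13$ shatter $\Omega(n^2)$ observations, as shown after the proof of Theorem 8. The dominance tests of the same structure have dimension $O(n)$, by Lemma 12.

## 7 Conclusions

For bounded structures, conservative updating increases the VC dimension by at most a logarithmic factor, however hard it is to compute. For deletion-closed families with at least three states per special node, vertex integrity decides whether this factor occurs. Allowing one attribute to be MAR can raise the dimension to quadratic order.

Two problems remain open here: the exact boundary for binary attributes, and the learning rates when the complete data are known to follow the given structure.

## A Proofs and lemmas

**Lemma 10** *Let $\psi_0$ be any real table. Suppose that each row $\psi_i(\cdot,\pi_i)$, $i\ge1$, either vanishes or takes both signs. Then these tables are the potentials of a parametrization.*

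**Proof of Lemma 10** Any positive ratio $p(c'|\pi_0)/p(c''|\pi_0)$ is attainable. For each row there is a positive mass function $q$ with $\sum_a q(a)\exp\psi_i(a,\pi_i)=1$. This is clear for a zero row, and otherwise follows from the intermediate value theorem. Set $p(\cdot|\pi_i,c'')=q$ and $p(\cdot|\pi_i,c')=q\exp\psi_i(\cdot,\pi_i)$. The remaining tables are arbitrary. □

**Lemma 11** *Every structure shatters $m$ complete observations.*

**Proof of Lemma 11** Let $e_i$ set $A_i$ to $1$ and all other attributes to $0$. For $\rho_i\in\{1,2\}$, let $\psi_i$ be $-\rho_i$ at $a_i=0$ and $\rho_i$ elsewhere. Let $\psi_0=\sum_i\rho_i-3$. Lemma 10 applies, and $F(e_i)=2\rho_i-3$. □

**Proof of Lemma 2** For integers $x,g$ and $b\in\{0,1\}$ we have $\min(x,g+b)=\min(x,g)+b[x>g]$. Hence

$$\min(x,g+b)+\min(x+1,g+1-b)=\min(x,g)+\min(x+1,g)+[x\ge g]-b[x=g].$$

Put $x=\sigma(q)$ and $b=q_l$, and sum over $q$. Since $\sigma$ is a bijection, the first three terms on the right add up to a number $K(g)$ independent of $\sigma$ and $l$. The last contributes $-(\sigma^{-1}(g))_l$. The terms in $w$ contribute $-P(w(g)+w(g+1))$. So (2) holds with

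$$w(1)=0,\qquad w(g+1)=\frac{K(g)-1/2}{P}-w(g).$$

Distinct bijections give distinct sign patterns on the $P\ell$ pairs. For $\ell\ge4$ there are $P!\ge(P/3)^P\ge2^{0.6P\ell}$ patterns. If their VC dimension were at most $P\ell/8$, (F1) would allow only $24^{P\ell/8}<2^{0.58P\ell}$. This proves that $I$ exists. □

**Proof of Theorem 3** Let $\ell=\lfloor\log\lambda\rfloor-3$ and $P=2^\ell$. Then $\ell\ge4$, $\ell\ge\frac12\log\lambda$ and $8P\le\lambda$. Take $Q,w,h,I$ from Lemma 2, and call the sets $B_b$ *blocks*.

*Probes and registers.* Choose a spanning tree $T_b$ of each block. Root it at a weighted centroid $o_b$, so that each component of $T_b-o_b$ has at most $m_b/2$ special nodes. Collect whole components until they contain at least $m_b/4$ special nodes. They then contain fewer than $3m_b/4$, and the other components contain more than $m_b/4-1\ge m_b/8$.

In the first group choose $P+1\le m_b/4$ special nodes, called *probes* and numbered $1,\dots,P+1$. In the second choose $\lceil m_b/8\rceil$ special nodes, called *registers*.

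*Teams.* Let $R=\lfloor\mu/(16P)\rfloor$. Since $\mu\ge\lambda^2$, we have $R\ge\mu/(32P)$. There are at least $\mu/8\ge2PR$ registers in all, and each block has at most $m_b/4\le\mu/(4\lambda)\le R$.

List the registers block by block and keep the first $2PR$. Put the $j$-th in team $j\bmod R$. Each team then has $2P$ registers, all in different blocks. Name those of team $t$ as $v(t,q,+)$ and $v(t,q,-)$, for $q\in Q$.

Given bijections $\sigma_t:Q\to\{1,\dots,P\}$, assign the value $\sigma_t(q)$ to $v(t,q,+)$ and the value $\sigma_t(q)+1$ to $v(t,q,-)$.

*Potentials.* For a node $v$ of a block, let $z_v=\min(a_v,2)$ if $v$ is special, and $z_v=\min(a_v,1)$ otherwise. Define

$$(\alpha_v(0),\alpha_v(1))=\begin{cases}(x,\,0)&\text{for a register of value }x,\\(-w(y),\,y-w(y))&\text{for probe number }y,\\(0,\,0)&\text{otherwise.}\end{cases}\tag{3}$$

Let $\Lambda\ge1$ bound these numbers in absolute value. If $v$ is not a root, let $\hat v$ be its neighbour towards the root. Give the edge $v\hat v$ the cost

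$$f_v=\begin{cases}4\Lambda[z_v\ne z_{\hat v}]&\text{if }z_v,z_{\hat v}\le1,\\\alpha_v(z_{\hat v})&\text{if }z_v=2,\ z_{\hat v}\le1,\\0&\text{if }z_{\hat v}=2.\end{cases}$$

Each tree edge is an arc of $S$ that ends at a special node. Put $M=10n\Lambda$. The potential of a special node $v$ in a block is $M[z_v=2]-M/2$, plus the costs of the tree edges that are arcs into $v$. Those costs total at most $4n\Lambda<M/2$ in absolute value, so each row is negative at state $0$ and positive at state $2$.

Give the other special nodes zero potentials, and let $\psi_0=\mu M/2-4PM$. Lemma 10 yields a parametrization with

$$L(a)=M\bigl(\#\{v:z_v=2\}-4P\bigr)+\sum_vf_v.$$

*Observations.* For a team $t$ and $(g,l)\in I$, define $e(t,g,l)$ as follows.

- For each $q$, observe state $2$ at $v(t,q,+)$ and at probe $g+q_l$ of its block.
- For each $q$, observe state $2$ at $v(t,q,-)$ and at probe $g+1-q_l$ of its block.
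- Leave the other nodes of these $2P\le\lambda/4$ blocks missing.
- Observe state $0$ at all remaining attributes.

These observations do not depend on the bijections.

*The minimum.* The $4P$ observed states $2$ cancel the constant in $L$. The minimization separates over the blocks, and fully observed blocks contribute zero. Consider a block with an observed register $v$ of value $x$ and an observed probe $v'$ of number $y$. Its cost is $jM$ plus its edge costs, where $j$ counts the missing nodes completed with $z=2$.

The nodes $v,v'$ lie in different components of $T_b-o_b$, so the path from $\hat v$ to $\hat v'$ consists of missing nodes. Giving all missing nodes the same state $z\in\{0,1\}$ costs $\alpha_v(z)+\alpha_{v'}(z)$. The better choice of $z$ costs $h(x,y)\le2\Lambda$. No completion costs less:

- If $j\ge1$, the cost is at least $jM-(j+2)\Lambda\ge2\Lambda$.
- If $j=0$ and $z_{\hat v}\ne z_{\hat v'}$, an edge of the path costs $4\Lambda$, so the total is at least $2\Lambda$.
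- If $j=0$ and $z_{\hat v}=z_{\hat v'}=z$, the cost is at least $\alpha_v(z)+\alpha_{v'}(z)$.

By (2), $F(e(t,g,l))=\frac12-(\sigma_t^{-1}(g))_l$. The bijections can be chosen independently, so these observations are shattered. Their number is $RP\ell/8\ge\mu\ell/256\ge\mu\log\lambda/512$. □

**Proof of Corollary 4** Let $\lambda\ge128$ be an integer with $\Delta\lambda^2\le m/2$. Root a spanning tree of the component. Repeatedly remove a deepest node that has at least $\lambda$ special nodes in its subtree, together with that subtree.

Each removed block has between $\lambda$ and $1+\Delta(\lambda-1)\le\Delta\lambda$ special nodes, and fewer than $\lambda$ remain at the end. Thus $\mu\ge m/2\ge\Delta\lambda^2$, and Theorem 3 gives at least $m\log\lambda/1024$ shattered observations.

Every edge has a special endpoint, so a block has at most $(\Delta+1)\Delta\lambda$ nodes. Each observation therefore has at most $\Delta^2\lambda^2$ missing attributes.

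For (i) take $\lambda=\lfloor\sqrt{m/(2\Delta)}\rfloor$, and for (ii) take $\lambda=\lfloor\sqrt{k/2}/\Delta\rfloor$. If this value is below $128$, the logarithm in the claim is bounded and Lemma 11 suffices. The upper bounds follow from Theorem 1, since $W=O(m)$ and, in (ii), $\kappa\le(\Delta+1)k+1$. □

**Lemma 12** *If $S$ is $(d,D)$-bounded and $G(S)$ has vertex integrity at most $\iota$, then $\mathrm{VC}(S)=O(n)$, with a constant depending only on $d,D,\iota$.*

**Proof of Lemma 12** Let $X_0$ attain the vertex integrity. Form $X$ by adding to $X_0$ the attribute parents of its nodes and the parents of $C$. Then $|X|\le(d+1)\iota+d$.

The potential $\psi_0$ and those of nodes in $X_0$ depend only on $X$. Each other potential depends only on $X_0$ and one component $K$ of $G(S)-X_0$. Hence

$$L(a)=L_X(a_X)+\sum_KL_K(a_X,a_{K\setminus X}).$$

Each $L_K$ has at most $\Gamma=D^{|X|+\iota}$ entries, each a linear form in $\theta$. Classify the vectors $\theta$ by the sorted order of the entries of every $L_K$, breaking ties in a fixed way. There are at most $(\Gamma!)^n$ types.

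Fix a type, an observation, and a completion $a_X$ of it on $X$. The type determines a minimizing completion in each component, so the minimum of $L$ given $a_X$ is a fixed linear form. Within a type, the labels of $N$ observations thus depend only on the positivity of at most $\Gamma N$ fixed forms.

By (F2), shattering $N\ge W$ observations requires $2^N\le(\Gamma!)^n(3\Gamma N/W)^W$. Since $W\log(N/W)\le N/2+W$ and $W=O(n)$, we obtain $N=O(n)$. □

**Proof of Theorem 6** The upper bounds are Lemma 12 and Theorem 1. Suppose that the vertex integrity is unbounded, which forces $d\ge1$. Let $s=\lfloor\sqrt n\rfloor$, and take a member of vertex integrity greater than $s^2+s$.

Choose a maximal family of disjoint connected sets of exactly $s$ nodes. Removing their union leaves only components with fewer than $s$ nodes, so the family has at least $s$ sets. Keep $s$ of them and delete all other attributes. This gives a member of $\mathscr F$ with $s^2\le n$ attributes.

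A spanning tree of one set consists of $s-1$ arcs into special nodes, at most $d$ per node. So $m_b\ge\lambda:=\lfloor(s-1)/d\rfloor$. It follows that $\mu\ge s\lambda$ and $m_b\le s\le\mu/\lambda$. For large $n$, Theorem 3 gives $V(n)\ge s\lambda\log\lambda/512=\Omega(n\log n)$. □

**Proof of Theorem 7** (i) Let $P=2^\ell$ with $\ell\ge4$. Take $2P$ stars, each with $P+1$ probe leaves and $P$ register leaves. The parents of a leaf are $C$ and the centre of its star. Thus $n=4P(P+1)$. Team $t$ consists of the $t$-th register of every star.

Assign values and define $\alpha_v$ as in (3). Give a leaf $v$ with centre $o$ the potential

$$M(2a_v-1)+a_v\alpha_v(a_o),\qquad M>\Lambda.$$

Lemma 10 applies. Select registers and probes as in $e(t,g,l)$, and observe them in state $1$. Observe the other leaves in state $0$, and leave the centres missing.

Exactly $4P$ leaves are in state $1$, so a constant $\psi_0$ cancels the terms in $M$. Each star then contributes $h(x,y)$. Lemma 2 gives $P^2\ell/8=\Omega(n\log n)$ shattered observations, and Theorem 1 gives the matching upper bound.

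(ii) The lower bound is Lemma 11. For the upper bound, write $L(a)=\sum_{j<n}\theta_j(a_j,a_{j+1})$, with $4(n-1)$ real parameters. This is the cost of a path through $n$ layers of two states. By successively exchanging the states in layers $2,\dots,n$ where necessary, we can arrange that

$$\tau_j^-:=\theta_j(0,0)-\theta_j(1,0)\ \le\ \tau_j^+:=\theta_j(0,1)-\theta_j(1,1)\quad\text{for all }j.$$

A *source* is a pair $(i,b)$ of a layer and a state. For a source and a layer $j>i$, let $\delta$ be its least cost to $(j,1)$ minus its least cost to $(j,0)$. There are three cases.

- If $\delta<\tau_j^-$, optimal paths to both states of the next layer pass through $(j,1)$.
- If $\delta>\tau_j^+$, both pass through $(j,0)$.
- Otherwise it is optimal to keep the state, and $\delta$ increases by $\xi_j:=\theta_j(1,1)-\theta_j(0,0)$.

A source *exits* at the first layer where one of the first two cases occurs. Keep the sources that have not exited in a list sorted by $\delta$. Step $j$ removes a prefix and a suffix of the list, and shifts the remaining values by $\xi_j$. The new sources $(j,1)$ and $(j,0)$ enter with values $\tau_j^-+\xi_j$ and $\tau_j^++\xi_j$, so they can be placed at the two ends.

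All exits are therefore determined by the lengths of the removed prefixes and suffixes. These are fewer than $2n$ nonnegative integers with sum at most $2n$, which leaves at most $16^n$ possibilities. Including the exchanges of states, we obtain at most $32^n$ types of parameter vectors.

The type determines an optimal path between any two states in different layers. If the source does not exit before the target layer, move at once to the target state and keep it. Otherwise move at once to the exit state, keep it up to the exit layer, and continue recursively from there.

Once the states of $A_1$ and $A_n$ are fixed, the minimum over the completions of an observation is a sum of such path costs. Within a type it is thus a fixed linear form. So $N$ labels depend on at most $4N$ fixed forms, and the count in Lemma 12 gives $N=O(n)$. □

**Proof of Theorem 8** (i) A bounded structure with two classes has $O(n)$ probability entries. Each difference $p(c',e,r)-p(c'',e,r)$ is a polynomial of degree at most $n+1$ in them, and there are at most $D^k$ values of $r$. Apply (F3).

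(ii) Let $Z$ be the only child of $C$, with its states renamed $-1,0,1$. Give $Z$ binary children $X_1,\dots,X_t$ and $Y_1,\dots,Y_k$, where $t=n-k-1$. Fix integers $b_1,\dots,b_t\in\{0,\dots,2^k-1\}$, let $\eta=2^{-k}$, and set

$$p(x_i|z)\propto\exp(-\eta zb_ix_i),\qquad p(y_j|z)\propto\exp(\eta z2^{j-1}y_j).$$

Then $p(x,y|z)=\exp(\eta zs)/\nu_z$, where the $\nu_z>0$ are normalizing constants and

$$s=\sum_j2^{j-1}y_j-\sum_ib_ix_i.$$

The tables of $C$ and $Z$ can realize any positive joint mass function of these two variables. Choose $p(c,z)\propto\nu_z\beta_c(z)$, with

$$\beta_{c'}=(2,1,2),\qquad\beta_{c''}=(1,\,2+\cosh\eta,\,1)$$

for $z=-1,0,1$. After summing out $Z$, the difference $p(c',x,y)-p(c'',x,y)$ is a positive multiple of

$$2\cosh(\eta s)-1-\cosh\eta.$$

This is negative at $s=0$ and positive at every other integer.

Let $e_{ij}$ observe $X_i=1$, all other $X$'s equal to $0$, and $Y_j=1$. Let $Z$ be MAR and the other $Y$'s missing for unknown reasons. Some completion has $s=0$ exactly when the binary digit of $b_i$ of weight $2^{j-1}$ is $1$. So $c'$ dominates exactly when this digit is $0$, and the $tk$ observations are shattered. □

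For the claim on upper probabilities in Section 6, remove $C$ and take $Z$ as the class, with $p(z)\propto\nu_z$. Then $p(Z=0|x,y)=1/(1+2\cosh(\eta s))$, which reaches $\frac13$ only at $s=0$. The same $tk$ observations are shattered, and we may take $t$ and $k$ equal up to one.

**Proof of Theorem 9** Let $V=\mathrm{VC}(S)$. The score equals

$$\tfrac12+\tfrac12[\text{the true class dominates}]-\tfrac12[\text{the other class dominates}].$$

By the symmetry of the two classes, both families of events on pairs $(e,c)$ have VC dimension at most $2V$. For such a family the expected maximal deviation of frequencies from probabilities is $O(\sqrt{V/N})$ [15, Chapters 3–4]. This proves the upper bound.

For the lower bound we use Assouad's method. Let $e_1,\dots,e_V$ be shattered and let $\gamma=\frac15\sqrt{V/N}$. Draw signs $\sigma_j$ independently and uniformly. Given the signs, choose $e_j$ uniformly, and give it class $c'$ with probability $(1+\gamma\sigma_j)/2$.

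Code the answers $\{c'\}$, $\{c',c''\}$, $\{c''\}$ as $1,0,-1$. A classifier that answers $\chi_j$ on $e_j$ has expected score

$$\frac12+\frac{\gamma}{2V}\sum_j\sigma_j\chi_j.$$

By shattering, some parametrization has $\chi_j=1$ where $\sigma_j=1$, and $\chi_j\le0$ elsewhere. The best score thus averages at least $\frac12+\frac\gamma4$.

Flipping one sign changes the law of the sample by a Kullback–Leibler divergence of

$$\frac NV\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{3N\gamma^2}{V}=\frac3{25}.$$

By Pinsker's inequality the total variation distance is below $\frac14$. Every learner therefore has $\mathbb E[\sigma_j\chi_j]\le\frac14$, and average score at most $\frac12+\frac\gamma8$. For some choice of signs, its regret is at least $\gamma/8=\frac1{40}\sqrt{V/N}$. □
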